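\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Dom}{\mathbb D}
\newcommand{\X}{\mathbb X}
\newcommand{\mcon}{\mu_{\mathrm{con}}}
\newcommand{\mdif}{\mu_{\mathrm{dif}}}
\newcommand{\mlin}{\mu_{\mathrm{lin}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{Universal Identification of Multisets\\ with Scalar and Vector Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum-decomposable model of \citet{TW} represents functions on \emph{identifiable} multisets, whose distinct elements receive distinct labels from a continuous identifier. We ask how many identifiers are needed so that every multiset of $N$ vectors in $\R^D$ is identifiable via at least one of them. For scalar labels and $D\ge2$, we prove that the answer is exactly $D(N-1)$. Random linear functionals attain this number, and no continuous functions, however irregular, improve on it. For labels of dimension $M<D$, the optimal number of linear or piecewise linear identifiers is $\lceil D(N-1)/M\rceil$. We show that continuously differentiable identifiers do no better when $D\equiv0$ or $1\pmod M$, and hence whenever $M=2$. For every $M\ge3$ there are dimensions in which they do better. If $aM<D\le(a+1)M-C$, where $C$ depends only on $N$ and the integer $a\ge1$, their optimal number is exactly $a(N-1)+1$, and quadratic maps attain it. The saving over piecewise linear identifiers approaches a factor of two, which is the most that continuously differentiable identifiers can achieve.
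\end{abstract}

\section{Introduction}

Point clouds, molecules, and the node features of a graph are unordered collections of vectors. A common way to process such a collection is to give each element a short label. If distinct elements receive distinct labels, one can sort the collection by label, or encode the coordinates separately and use the labels to reassemble them.

\citet{TW} use the second idea to extend Deep Sets \citep{Zaheer} from scalars to vectors. Given a continuous \emph{identifier} $l:\R^D\to\R$, they obtain a sum-decomposition with latent dimension $2DN$ on the multisets of size $N$ whose distinct elements are separated by $l$. Identifiers with $M$-dimensional labels play the same role in their model for tensors. The identifier may be any continuous function, so one can try to design or learn it.

When $M<D$, every identifier confuses some pair of vectors. To bring all multisets within reach of the method, one therefore needs several identifiers, at least one of which succeeds on each input. This paper determines how many, and when nonlinear identifiers reduce the number.

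\paragraph{Contributions.} Let $N\ge2$ and $1\le M<D$. Our baseline is the number $\lceil D(N-1)/M\rceil$, which is optimal for linear identifiers and for ReLU networks (Theorem~\ref{thm:lin}). The main results are the following.
\begin{enumerate}
\item For scalar labels, exactly $D(N-1)$ continuous identifiers are needed (Theorem~\ref{thm:con}). The lower bound assumes only continuity, and it holds on every compact metric space of dimension at least $D$. For $N\ge3$ it exceeds any bound that can be derived from permutation symmetry alone (Remark~\ref{rem:genus}).
\item For vector labels with $D\equiv0$ or $1\pmod M$, the baseline remains optimal among continuously differentiable identifiers, for every $N$ (Theorem~\ref{thm:dif}).
\item For other residues the baseline can be beaten. We construct $\lfloor D/M\rfloor(N-1)+1$ quadratic identifiers that suffice whenever $D$ lies at least a constant below $M\lceil D/M\rceil$, and we show that this number is optimal among continuously differentiable identifiers (Theorem~\ref{thm:quad}). The constant depends only on $N$ and $\lfloor D/M\rfloor$. For $N=3$ we determine this optimum for all $D$ and $M$ (Proposition~\ref{prop:three}).
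\end{enumerate}

\paragraph{More on related work.}
\citet{DLS} use $D(N-1)$ linear functionals with the covering property above to build continuous weighted frames for permutations. Over finite fields, \citet{BW} proved that the same number is necessary for linear perfect hash families, and sufficient when the field is large. We claim no novelty for linear scalar identifiers. Theorem~\ref{thm:con} extends the lower bound to all continuous functions. Its use of dimension theory to force coincidences, with $D=1$ as the exceptional case, is in the spirit of the work of \citet{Sternfeld} on superpositions.

The discrete form of our problem, with arbitrary functions on a finite universe, is perfect hashing. There the convexity method of \citet{Behrend} and \citet{RS} is known to beat the linear count \citep{SG,WZG}; see also \citet{AFS}. The strongest result we know is due to \citet{WG}: for fixed $N$ and $a$, a family of $a(N-1)+1$ functions into an alphabet of size $q$ can serve a universe of size $q^{a+1-o(1)}$. Theorem~\ref{thm:quad} is a Euclidean counterpart, and the idea of excluding collisions by strict convexity comes from this line of work. The discrete statement does not transfer to real vectors. It holds for every $N$, whereas Corollary~\ref{cor:lower} shows that its differentiable analogue is false once $N>M+1$.

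The latent dimension of a general sum-decomposition is a different quantity. It is of order $DN$ \citep{Amir,SNS}. The lower bound of \citet{SNS} also equals $D(N-1)$, but it says nothing about the number of identifiers, since a single identifier already uses $2DN$ latent coordinates.

\paragraph{Organization.} Section~\ref{sec:review} recalls identifiable multisets and defines the problem. Section~\ref{sec:lin} treats linear identifiers, Section~\ref{sec:con} continuous scalar identifiers, and Section~\ref{sec:vec} nonlinear vector identifiers. Complete proofs are in the Appendix.

\paragraph{Notations.} We write $[N]=\{1,\dots,N\}$, and $e_i$ for a standard basis vector. Throughout, $N\ge2$, $1\le M<D$, and $\Dom\subseteq\R^D$ has nonempty interior. The space of multisets of size $N$ in $\Dom$, with the quotient topology of $\Dom^N$, is $\X_{\Dom,N}$. Given maps $l_1,\dots,l_m$ and $J\subseteq[m]$, we write $l_J=(l_j)_{j\in J}$; the map $l_\emptyset$ is constant. The dimension of a metric space is its covering dimension.

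\section{Review of the Sum-decomposable Model on Identifiable Multisets}\label{sec:review}

An \emph{identifier} is a continuous map $l:\Dom\to\R^M$. A multiset $X$ is \emph{$l$-identifiable} if $l(x)=l(x')$ implies $x=x'$ for all $x,x'\in X$. For $M=1$, \citet[Theorem 5]{TW} prove that the encoder
\[
\Phi_l(X)=\Big(\sum_{x\in X}\big(x_d+\sqrt{-1}\,l(x)\big)^n\Big)_{d\in[D],\,n\in[N]}\in\mathbb C^{D\times N}
\]
is injective on the $l$-identifiable multisets of size $N$.

Their Theorem 6 aims to remove the restriction by a density argument. It uses $l(x)=\sum_d x_d\log\zeta_d$, where the $\zeta_d$ are distinct primes, which identifies all rational multisets. It asserts that every continuous multiset function factors through the resulting $\Phi_l$. For $D,N\ge3$ this is not the case.

\begin{example}\label{ex:density}
Use the coordinates $y_d=x_d\log\zeta_d$, so that $l=\sum_d y_d$. Let $X$ consist of $(1,0,-1)$, $(0,-1,1)$ and $(-1,1,0)$, padded with zeros, and let $X'=-X$. All six vectors have label $0$, and each coordinate takes the same multiset of values on $X$ as on $X'$. Hence $\Phi_l(X)=\Phi_l(X')$, although $X\ne X'$. The equality persists if we scale and translate both multisets into $\Dom$ and add $N-3$ common elements. The matching distance to $X$ is then a continuous function that does not factor through $\Phi_l$.
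\end{example}

Identifiability on a dense set of inputs is thus insufficient. We require it on all inputs and allow several identifiers.

\begin{definition}
Identifiers $l_1,\dots,l_m:\Dom\to\R^M$ form a \emph{universal family} if every $X\in\X_{\Dom,N}$ is $l_j$-identifiable for some $j\in[m]$. The least size of a universal family is $\mcon(N,D,M)$. We write $\mdif(N,D,M)$ for the least size when the members must be continuously differentiable on a common nonempty open set, and $\mlin(N,D,M)$ when they must be affine on such a set.
\end{definition}

Clearly $\mcon\le\mdif\le\mlin$. Any finite family of ReLU networks is affine on a common ball, and any finite family of networks with smooth activations is admissible for $\mdif$. We omit $\Dom$ from the notation because our constructions work on all of $\R^D$ and our lower bounds hold inside any ball.

\begin{proposition}\label{prop:concat}
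Let $\Dom$ be compact and let $l_1,\dots,l_m$ be a universal family of scalar identifiers. Then $\Phi=(\Phi_{l_1},\dots,\Phi_{l_m})$ is injective on $\X_{\Dom,N}$. Every continuous $f:\X_{\Dom,N}\to\R$ equals $\rho\circ\Phi$ for some continuous $\rho:\R^{2DNm}\to\R$.
\end{proposition}

Vector labels have a similar use. If the nodes of a tensor carry distinct features in $\R^D$, then some member of a universal family gives them distinct labels in $\R^M$. This is the hypothesis of the tensor model in \citet[Theorem 7]{TW}.

We say that a set \emph{defeats} a map if it contains two distinct points at which the map takes the same value. A family fails to be universal exactly when some set of at most $N$ points defeats all its members. Each of our lower bounds is obtained by defeating $m$ given identifiers with at most
\begin{equation}\label{eq:count}
2+\lfloor mM/D\rfloor
\end{equation}
points. This number is at most $N$ precisely when $mM<D(N-1)$.

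\section{Warmup: Linear and Piecewise Linear Identifiers}\label{sec:lin}

\begin{theorem}\label{thm:lin}
We have $\mlin(N,D,M)=\lceil D(N-1)/M\rceil$. Almost every family of this many linear maps $\R^D\to\R^M$ is universal.
\end{theorem}

The upper bound is a dimension count. Up to translation and scaling, $N$ points have $D(N-1)-1$ degrees of freedom, and each collision imposes $M$ conditions.

For the lower bound, we process the identifiers one at a time and keep track of a distinguished pair of points whose difference is free to range over a subspace. If this subspace meets the next kernel nontrivially, the pair defeats the next identifier at no cost. Otherwise we add one point, and the subspace grows by the whole kernel. The details are in Appendix~\ref{app:lin}.

\section{Continuous Identifiers with Scalar Labels}\label{sec:con}

The proof of Theorem~\ref{thm:lin} moves collisions around by translation, which is not possible for nonlinear maps. For scalar labels the conclusion survives nonetheless.

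\begin{theorem}\label{thm:con}
For all $D,N\ge2$,
\[
\mcon(N,D,1)=D(N-1).
\]
More generally, any $m$ continuous real functions on a compact metric space of dimension at least $D\ge2$ are all defeated by one set of at most $2+\lfloor m/D\rfloor$ points.
\end{theorem}

The proof is in Appendix~\ref{app:con}. If the identifiers are not jointly injective, two points defeat them all. Otherwise their joint image has dimension at least $D$, so the image of some $D$ of them contains a box. Given two points whose labels lie in this box, there is a third point that copies some labels from the first and the remaining labels from the second. We restrict the domain to the preimage of the box, set these $D$ identifiers aside, and repeat. The two base points are chosen last, and each round costs one further point.

\begin{remark}
The smallest latent dimension that Proposition~\ref{prop:concat} can deliver is therefore exactly $2D^2N(N-1)$. Likewise, the number of sorting scores in the construction of \citet{DLS} cannot be reduced by replacing the linear functionals with learned continuous functions of a point. These are limits on identifiability. An encoder can be injective for other reasons; for instance, far fewer sorted projections suffice to determine a large multiset \citep{LS}.
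\end{remark}

\begin{remark}\label{rem:genus}
It is essential that a label depends on one element only. The space of $N$ distinct ordered points in $\R^D$ retracts equivariantly onto a cell complex of dimension $(D-1)(N-1)$ \citep{BZ}. Its quotient by permutations is therefore covered by $(D-1)(N-1)+1$ open sets, over each of which the points can be numbered continuously. Multiplying these numberings by a partition of unity gives $(D-1)(N-1)+1$ continuous equivariant scalar labelings, one of which separates the points of any given configuration. No argument that uses only continuity and equivariance can prove a larger lower bound. Theorem~\ref{thm:con} exceeds this number by $N-2$.
\end{remark}

\section{Identifiers with Vector Labels}\label{sec:vec}

For vector labels, the value of nonlinearity depends on the residue of $D$ modulo $M$. We begin with the two residues for which differentiable identifiers gain nothing.

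\begin{theorem}\label{thm:dif}
If $D\equiv0$ or $1\pmod M$, then $\mdif(N,D,M)=\lceil D(N-1)/M\rceil$. In particular, $\mdif(N,D,2)=\lceil D(N-1)/2\rceil$ for all $D\ge3$ and $N\ge2$.
\end{theorem}

The main case is $D=aM+1$. Linearizing the identifiers is not enough here, because the linearized collision equations can be degenerate, and their solutions need not lift. Instead, we bundle the identifiers into groups of $a$. Each group is constant along a local flow. We compose these flows in an order determined by the \emph{signs} of their time parameters, so that negating all parameters inverts the composition. The Borsuk--Ulam theorem then produces many paths with the same two endpoints. Every step of every path defeats one group. The proof is in Appendix~\ref{app:dif}.

Restricting the identifiers to an affine subspace of dimension $aM+1$ gives a bound for every other residue.

\begin{corollary}\label{cor:lower}
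If $a\ge1$ is an integer and $D>aM$, then
\[
\mdif(N,D,M)\ge a(N-1)+\Big\lceil\frac{N-1}{M}\Big\rceil .
\]
\end{corollary}

\subsection{Towards Fewer Identifiers}

Corollary~\ref{cor:lower} discards almost $M$ dimensions, so it may appear wasteful. The following example shows that it can be exact. It is a real version of the construction of \citet{RS}.

\begin{example}\label{ex:five}
Let $N=3$, $D=5$ and $M=3$. For $x=(y,z)\in\R^3\times\R^2$, put $b(x)=(z,\|z\|^2)$ and
\[
l_j(x)=y+j\,b(x),\qquad j=0,1,2.
\]
Any two labels determine $x$. If at most three points defeat all three maps, we can thus number them so that $x_1,x_2,x_3$ are distinct and $l_0(x_1)=l_0(x_2)$, $l_1(x_2)=l_1(x_3)$, $l_2(x_3)=l_2(x_1)$. These equations give $2b(x_1)=b(x_2)+b(x_3)$. Strict convexity forces $b(x_1)=b(x_2)$, and hence $x_1=x_2$, a contradiction. So three quadratic identifiers suffice, while Theorem~\ref{thm:lin} requires four ReLU networks.
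\end{example}

With four or more points, the linear relations produced by collisions need not be convex combinations. We overcome this at the cost of a bounded number of dimensions.

\begin{theorem}\label{thm:quad}
Let $a\ge1$ be an integer, $m=a(N-1)+1$, and $C=(a+1)^2(N+1)\binom N2^{m}$. If
\[
aM<D\le(a+1)M-C,
\]
then $\mdif(N,D,M)=m$. An optimal family can be chosen to consist of polynomial maps of degree at most two.
\end{theorem}

The construction, given in Appendix~\ref{app:quad}, has two steps. We first show that each pattern of collisions yields a convex combination when the coefficients of the linear part of the identifiers lie in a suitable open set. Different patterns need different open sets. We then read an input vector as a tuple of polynomials in a variable $\tau$, and let the coefficients follow a polynomial curve in $\tau$ that visits all these sets. For any pattern, convexity forces two colliding inputs to agree on an interval of values of $\tau$. Being polynomials, they agree everywhere.

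\begin{remark}
Take $a=1$, $D=2M-C$ and $M>C(N-1)$. Then $N$ quadratic identifiers suffice, whereas $2N-2$ ReLU networks are necessary, whatever their size. On the other hand, Theorem~\ref{thm:dif} and Corollary~\ref{cor:lower} give $\mlin<2\mdif$ for all parameters. The supremum of $\mlin/\mdif$ is therefore exactly $2$.
\end{remark}

For three elements, the constant $C$ can be replaced by $1$.

\begin{proposition}\label{prop:three}
For all $1\le M<D$, we have $\mdif(3,D,M)=\lfloor D/M\rfloor+\lceil D/M\rceil$.
\end{proposition}

For every $M\ge3$ this gives $\mdif(3,2M-1,M)=3$, while $\mlin(3,2M-1,M)=4$. Hence $M=1,2$ are the only label dimensions for which $\mdif$ always equals $\mlin$. Likewise, $0$ and $1$ are the only residues for which Theorem~\ref{thm:dif} holds for every $M$.

\section{Conclusion}

Making every multiset identifiable takes exactly $D(N-1)$ scalar identifiers, and the freedom to choose arbitrary continuous functions does not reduce this number. Among continuously differentiable identifiers, linear maps remain optimal for planar labels. From label dimension three onward, quadratic maps can do better, by a factor that approaches two.

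Two questions remain open. First, for $N\ge4$ we have not determined $\mdif$ in general outside the ranges of Theorems~\ref{thm:dif} and~\ref{thm:quad}. For example, the growth rate of $\mdif(N,5,3)$ in $N$ lies between $4/3$ and $5/3$. Second, our sharp lower bounds for $M\ge2$ use differentiability on an open set. For merely continuous identifiers, applying the Borsuk--Ulam theorem to separate pairs of points gives $\mcon>\lfloor N/2\rfloor\lfloor(D-1)/M\rfloor$, and we do not know whether $\mcon=\mdif$ always holds.

\appendix

\section{Proof of Proposition~\ref{prop:concat}}

Suppose that $\Phi(X)=\Phi(X')$, and choose a member $l$ of the family that identifies $X$. By Newton's identities, for each $d\in[D]$ the multiset of pairs $(x_d,l(x))$ is the same for $X$ and $X'$. In particular, each label occurs equally often in $X$ and $X'$. All elements of $X$ with a given label equal one vector $x$. Every element of $X'$ with that label therefore has $d$-th coordinate $x_d$ for every $d$. Hence $X=X'$.

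Since $\X_{\Dom,N}$ is compact, the continuous injection $\Phi$ is a homeomorphism onto a closed subset of $\R^{2DNm}$. The Tietze theorem extends $f\circ\Phi^{-1}$ to the required decoder $\rho$. \qed

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

\begin{definition}\label{def:pattern}
A \emph{pattern} $\Gamma$ assigns to each $j\in[m]$ a pair $u_j<v_j$ in $[N]$. We regard it as a multigraph on $[N]$ with edge set $[m]$.
\end{definition}

A family $l_1,\dots,l_m$ fails to be universal exactly when there are a pattern and points $x_1,\dots,x_N$ such that
\begin{equation}\label{eq:collision}
x_{u_j}\ne x_{v_j}\quad\text{and}\quad l_j(x_{u_j})=l_j(x_{v_j})\qquad\text{for all } j\in[m].
\end{equation}

\paragraph{Upper bound.} Let $mM\ge D(N-1)$, and let $l_j(x)=A_jx$ with $A_j\in\R^{M\times D}$. In \eqref{eq:collision} we may assume that $x_N=0$ and $\sum_n\|x_n\|^2=1$. For a fixed pattern, the normalized tuples with $x_{u_j}\ne x_{v_j}$ for all $j$ form an open subset of a sphere of dimension $D(N-1)-1$. Over each tuple, the equations in \eqref{eq:collision} impose $mM$ independent linear conditions on $(A_1,\dots,A_m)$. The solutions $(x,A)$ thus form a smooth manifold of dimension
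\[
D(N-1)-1+mMD-mM<mMD.
\]
Its projection to the space of matrices has measure zero. There are finitely many patterns, so almost every family is universal.

\paragraph{Lower bound.} Let $l_1,\dots,l_m$ be affine on a common ball. Collisions of affine maps are preserved by translation and scaling. It therefore suffices to defeat their linear parts $A_1,\dots,A_m$ in $\R^D$.

We claim that for each $j\in\{0,\dots,m\}$ there are an integer $s\ge0$ and a nonzero subspace $W$ with
\[
\dim W\ge(s+1)D-jM
\]
and the following property: for every nonzero $w\in W$, some set $X_w$ of at most $s+2$ points contains $0$ and $w$ and defeats $A_1,\dots,A_j$.

For $j=0$, take $s=0$ and $W=\R^D$. For the inductive step, let $K=\ker A_{j+1}$, so that $\dim K\ge D-M\ge1$.

\emph{Case 1: $W\cap K\ne\{0\}$.} Replace $W$ by $W\cap K$ and keep $s$. The dimension falls by at most $M$, and the pair $\{0,w\}$ now defeats $A_{j+1}$.

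\emph{Case 2: $W\cap K=\{0\}$.} Replace $W$ by $W\oplus K$ and $s$ by $s+1$. The dimension rises by at least $D-M$. Consider a nonzero vector $w+\kappa$ with $w\in W$ and $\kappa\in K$. If both terms are nonzero, add $w+\kappa$ to $X_w$. If $\kappa=0$, add any nonzero vector of $K$ to $X_w$. If $w=0$, add $\kappa$ to any one of the old sets. In each case the new set contains $0$ and $w+\kappa$ and defeats $A_1,\dots,A_{j+1}$.

This proves the claim. For $j=m$, the inequality $\dim W\le D$ gives $s\le\lfloor mM/D\rfloor$, which is the bound \eqref{eq:count}. \qed

\section{Proof of Theorem~\ref{thm:con}}\label{app:con}

The upper bound is part of Theorem~\ref{thm:lin}. The lower bound follows by applying the second assertion to a closed ball in $\Dom$. We prove that assertion from the following classical facts and two lemmas.

\begin{fact}[\citealp{HW}]\label{fact:dim}
For separable metric spaces, dimension is a topological invariant, does not increase on subspaces, and equals $D$ for a ball in $\R^D$. A countable union of compact sets of dimension less than $D$ has dimension less than $D$. The set of points of $\R^p$ with fewer than $D$ rational coordinates has dimension less than $D$.
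\end{fact}

The first lemma is N\"obeling's projection theorem. We include its short proof.

\begin{lemma}\label{lem:proj}
If $Z\subset\R^p$ is compact and $\dim Z\ge D$, then the projection of $Z$ onto some $D$ coordinates has nonempty interior.
\end{lemma}

\begin{proof}
Suppose that every projection $Z_S$, with $S\subseteq[p]$ and $|S|=D$, has empty interior. For each such $S$ and each $q\in\mathbb Q^S$, the set $\{\theta\in\R^p:q-\theta_S\in Z_S\}$ is closed and nowhere dense. By Baire's theorem, some $\theta$ lies in none of these sets. Every point of $Z+\theta$ then has fewer than $D$ rational coordinates, contradicting Fact~\ref{fact:dim}.
\end{proof}

\begin{lemma}\label{lem:box}
Let $U$ be a topological space and $F=(F',F''):U\to\R^p\times\R^q$ a continuous map, where $p,q\ge1$. Suppose that $F(U)$ has nonempty interior. Then there is a nonempty open $U'\subseteq U$ such that, for any distinct $x,y\in U'$, some set $\{x,y,z\}\subseteq U$ defeats both $F'$ and $F''$.
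\end{lemma}

\begin{proof}
Choose open balls with $B'\times B''\subseteq F(U)$, and let $U'=F^{-1}(B'\times B'')$. Let $x,y\in U'$ be distinct.

If $F'(x)=F'(y)$, then $F'$ is already defeated. Choose $z$ with $F''(z)=F''(y)$ and $F'(z)\in B'\setminus\{F'(y)\}$. Then $z\ne y$, so $\{y,z\}$ defeats $F''$. The case $F''(x)=F''(y)$ is symmetric.

Otherwise, choose $z$ with $F(z)=(F'(x),F''(y))$. This value differs from both $F(x)$ and $F(y)$. Hence $\{x,z\}$ defeats $F'$ and $\{y,z\}$ defeats $F''$.
\end{proof}

Let $Y$ be a compact metric space with $\dim Y\ge D\ge2$, and let $l_1,\dots,l_m:Y\to\R$ be continuous.

\paragraph{Reduction.} We may assume that every nonempty open subset of $Y$ has dimension at least $D$. This is automatic for a ball. In general, let $O$ be the union of all open sets of dimension less than $D$. It is a countable union of compact sets of dimension less than $D$, so the compact set $Y'=Y\setminus O$ is nonempty. Suppose that $V\subseteq Y$ is open and $\dim(V\cap Y')<D$. Then $V=(V\cap Y')\cup(V\cap O)$ is also such a countable union, so $V\subseteq O$ and $V\cap Y'=\emptyset$. We may therefore replace $Y$ by $Y'$.

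\paragraph{Removing $D$ identifiers at a time.} Start with $U=Y$ and $J=[m]$. As long as $l_J$ is injective on $U$, perform the following round.

Choose a closed ball $B\subseteq U$ of positive radius. Its image $l_J(B)$ is homeomorphic to $B$, so it has dimension at least $D$. By Lemma~\ref{lem:proj}, there is $S\subseteq J$ with $|S|=D$ such that $l_S(U)$ has nonempty interior. Since $D\ge2$, we can split $l_S$ into two nonempty blocks and apply Lemma~\ref{lem:box}. Replace $U$ by the resulting $U'$ and $J$ by $J\setminus S$.

There are at most $\lfloor m/D\rfloor$ rounds. When the process stops, there are distinct $x,y\in U$ with $l_J(x)=l_J(y)$. The open sets are nested, so $x$ and $y$ lie in the set $U'$ of every round. For each round, Lemma~\ref{lem:box} supplies one point that, together with $x$ and $y$, defeats all identifiers removed in that round. In total we use at most $2+\lfloor m/D\rfloor$ points. \qed

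\section{Proof of Theorem~\ref{thm:dif}}\label{app:dif}

The upper bound is part of Theorem~\ref{thm:lin}. Let $l_1,\dots,l_m$ be $C^1$ on a nonempty open set $U$. We defeat them with the number of points in \eqref{eq:count}, using two standard facts.

\begin{fact}[Borsuk--Ulam]\label{fact:BU}
If $p>q$, every continuous odd map from a sphere centered at the origin of $\R^p$ to $\R^q$ has a zero. In particular, no continuous map from a nonempty open subset of $\R^p$ to $\R^q$ is injective.
\end{fact}

\begin{fact}[Constant rank theorem]\label{fact:rank}
Let $F$ be a $C^1$ map on an open subset of $\R^D$ whose differential has constant rank less than $D$. Then every point has a neighborhood with a $C^1$ diffeomorphism $\chi$ onto an open cube, such that $F\circ\chi^{-1}$ does not depend on the last coordinate.
\end{fact}

The set on which the differential of a $C^1$ map attains its largest rank is open and nonempty. We can therefore make finitely many ranks constant by shrinking $U$.

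\subsection{The Case $D=aM$}

Here $a\ge2$. Form $\lfloor m/a\rfloor=\lfloor mM/D\rfloor$ disjoint groups of $a$ identifiers, and treat the groups $S$ in turn. If the differential of $l_S$ has rank $D$ somewhere in $U$, then $l_S(U)$ has nonempty interior. In that case we shrink $U$ by Lemma~\ref{lem:box}, with one identifier as $F'$ and the other $a-1$ as $F''$. Otherwise we shrink $U$ so that $l_S$ has constant rank. By Fact~\ref{fact:rank}, every point of $U$ then shares its value of $l_S$ with another point.

In both cases, any two distinct points of the final set $U$ can be extended by one point so as to defeat the group. The fewer than $a$ ungrouped identifiers take values in a space of dimension less than $D$. By Fact~\ref{fact:BU}, two distinct points of $U$ defeat them all. Adding one point for each group proves \eqref{eq:count}.

\subsection{The Case $D=aM+1$}

Write $m=an+b$ with $0\le b<a$. Bundle the identifiers into maps $F_1,\dots,F_n:U\to\R^{D-1}$, each made of $a$ identifiers, and a map $F_0:U\to\R^{bM}$ made of the rest. It suffices to defeat $F_0,\dots,F_n$.

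\paragraph{Step 1: flows along the fibers.} Shrink $U$ so that $F_1,\dots,F_n$ have constant ranks, and fix $o\in U$. Let $\chi_i$ be the chart of Fact~\ref{fact:rank} for $F_i$ at $o$. For $(\tau,x)$ near $(0,o)$, define
\[
\varphi_i^\tau(x)=\chi_i^{-1}\big(\chi_i(x)+\tau e_D\big).
\]
This is a $C^1$ local flow. It satisfies $F_i(\varphi_i^\tau(x))=F_i(x)$, and $\varphi_i^\tau(x)\ne x$ whenever $\tau\ne0$.

Let $P=\{i_1<\dots<i_p\}\subseteq[n]$ be nonempty, and let $t\in\R^p$. With $t_h^\pm=\max\{\pm t_h,0\}$, put
\begin{equation}\label{eq:word}
g_{P,t}=\varphi_{i_p}^{t_p^+}\circ\dots\circ\varphi_{i_1}^{t_1^+}\circ\varphi_{i_1}^{-t_1^-}\circ\dots\circ\varphi_{i_p}^{-t_p^-}.
\end{equation}
Each new flow is attached on the left or on the right according to the sign of its parameter. This ordering is suggested by the complex of injective words \citep{Farmer}, although we use no result about that complex.

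Formula \eqref{eq:word} shows that $g_{P,-t}$ is the inverse of $g_{P,t}$. Both $g_{P,t}(x)$ and its Jacobian in $x$ are continuous in $(t,x)$, and $g_{P,0}$ is the identity. Hence there are $\varepsilon>0$ and open balls $B\subset B'$ around $o$ such that, for all $P$ and $\|t\|\le\varepsilon$, the map $g_{P,t}$ is defined on $B'$, sends $B$ into $B'$, and satisfies
\begin{align}
g_{P,t}(g_{P,-t}(x))&=x&&(x\in B),\label{eq:inverse}\\
\|g_{P,t}(x)-g_{P,t}(x')-(x-x')\|&\le\tfrac12\|x-x'\|&&(x,x'\in B').\label{eq:near}
\end{align}

\begin{lemma}\label{lem:walk}
Let $x\in B$, $0<\|t\|\le\varepsilon$ and $y=g_{P,t}(x)$, where $y=x$ is allowed. Then we can add at most $|P|-1$ points to $\{x,y\}$ so as to defeat $F_i$ for all $i\in P$.
\end{lemma}

\begin{proof}
Let $r\ge1$ be the number of nonzero entries of $t$. Each of them contributes exactly one nontrivial factor to \eqref{eq:word}. We obtain a walk from $x$ to $y$ with $r$ steps, and each step joins two distinct points in a fiber of the corresponding $F_i$. Add the $r-1$ intermediate points. For each of the other $|P|-r$ indices $i$, add $\varphi_i^\varepsilon(x)$.
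\end{proof}

\paragraph{Step 2: dividing the flows into paths.} Let $s=\lceil(n-bM)/D\rceil$. Since $0\le bM<D$, we have $0\le s\le n$. Choose disjoint nonempty sets $P_1,\dots,P_s\subseteq[n]$, each of size at most $D$, whose sizes sum to $\min\{n,sD\}$. Then
\begin{equation}\label{eq:surplus}
D-bM-\sum_{h=1}^s\big(D-|P_h|\big)>0.
\end{equation}
Indeed, if the sizes sum to $sD$, the left side is $D-bM$. If they sum to $n$, the inequality is equivalent to $s<(n-bM)/D+1$.

\paragraph{Step 3: choosing a center.} For $P\in\{P_1,\dots,P_s\}$, let
\[
A_P=\{x\in B:\ g_{P,t}(x)=x\text{ for some }t\text{ with }0<\|t\|\le\varepsilon\}.
\]
Restricting $t$ to the compact shells $1/i\le\|t\|\le\varepsilon$ writes $A_P$ as a countable union of relatively closed subsets of $B$. Within any open set, $A_P$ therefore either has nonempty interior or is meager.

Treating $P_1,\dots,P_s$ in turn, we find a nonempty open $U_0\subseteq B$ such that each $P$ has one of two types. Either $U_0\subseteq A_P$, and we call $P$ \emph{cyclic}, or $A_P\cap U_0$ is meager, and we call $P$ \emph{acyclic}. By Baire's theorem, there is a point $c\in U_0$ that lies in no $A_P$ with $P$ acyclic.

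\paragraph{Step 4: joining the endpoints.} Take as unknowns $v\in\R^D$ and $t_P\in\R^{|P|}$ for each acyclic $P$. Consider the equations
\begin{align}
F_0(c+v)-F_0(c-v)&=0,\label{eq:E0}\\
g_{P,t_P}(c-v)-g_{P,-t_P}(c+v)-2v&=0\qquad(P\text{ acyclic}).\label{eq:EP}
\end{align}
The left sides are continuous and change sign when all unknowns are negated. The number of scalar unknowns minus the number of scalar equations is
\[
D-bM-\sum_{P\text{ acyclic}}(D-|P|).
\]
This is positive by \eqref{eq:surplus}, since $|P_h|\le D$ for every $h$. By Fact~\ref{fact:BU}, there is a nonzero solution so small that $\|t_P\|\le\varepsilon$ for all acyclic $P$ and the points $x=c-v$ and $y=c+v$ lie in $U_0$.

Fix an acyclic $P$, and write $g=g_{P,t_P}$ and $x'=g_{P,-t_P}(y)\in B'$. By \eqref{eq:inverse} we have $g(x')=y$, so \eqref{eq:EP} reads
\[
g(x)-g(x')+(x-x')=0.
\]
Inequality \eqref{eq:near} then gives $2\|x-x'\|\le\frac12\|x-x'\|$. Thus $x=x'$, and
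\[
g_{P,t_P}(x)=y\qquad\text{for every acyclic }P.
\]
If $v=0$, then some $t_P$ is nonzero and $c\in A_P$, contrary to the choice of $c$. Hence $x\ne y$, and consequently every $t_P$ is nonzero.

\paragraph{Step 5: counting the points.} By \eqref{eq:E0}, the pair $\{x,y\}$ defeats $F_0$. Lemma~\ref{lem:walk} applies to each acyclic $P$ by Step 4, and to each cyclic $P$ because $x\in U_0\subseteq A_P$. Each $P_h$ thus costs at most $|P_h|-1$ further points. Each index $i\in[n]$ outside these sets costs the single point $\varphi_i^\varepsilon(x)$. The total is at most
\[
2+n-s=2+\Big\lfloor\frac{n(D-1)+bM}{D}\Big\rfloor=2+\Big\lfloor\frac{mM}{D}\Big\rfloor,
\]
where the last step uses $D-1=aM$. This proves \eqref{eq:count}. \qed

\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

The lower bound follows from Corollary~\ref{cor:lower}. For the construction, put $k=a+1$ and recall that $m=a(N-1)+1$. Patterns are as in Definition~\ref{def:pattern}.

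\begin{lemma}\label{lem:convex}
Let $\Gamma$ be a pattern. There are a set $V\subseteq[N]$ with $|V|\ge2$ that induces a connected subgraph of $\Gamma$, and a vertex $o\in V$, with the following property. For each $i\in[k]$, there are a nonempty open set $\Omega_{\Gamma,i}\subseteq(\R^k)^m$ and continuous functions $c_v:\Omega_{\Gamma,i}\to\R$, $v\in V$, such that:
\begin{enumerate}
\item $\sum_{v\in V}c_v=0$, and $c_v>0$ for $v\ne o$;
\item if $w=(w_1,\dots,w_m)\in\Omega_{\Gamma,i}$ and $\xi_1,\dots,\xi_N\in\R^k$ satisfy $w_j^\top(\xi_{u_j}-\xi_{v_j})=0$ for all $j\in[m]$, then
\[
\sum_{v\in V}c_v(w)\,e_i^\top\xi_v=0.
\]
\end{enumerate}
\end{lemma}

We first deduce the theorem from the lemma.

\paragraph{The identifiers.} There are $R=k\binom N2^m$ pairs $(\Gamma,i)$. By Lagrange interpolation, there is a polynomial curve
\[
w(\tau)=(w_1(\tau),\dots,w_m(\tau))\in(\R^k)^m
\]
of degree less than $R$ that meets every $\Omega_{\Gamma,i}$. Choose compact intervals $I_{\Gamma,i}$ of positive length with $w(I_{\Gamma,i})\subseteq\Omega_{\Gamma,i}$.

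Let $n=M-R(N+1)$. Since $C=kR(N+1)$, the hypothesis gives $D\le kn$. It suffices to construct a universal family on $\R^{kn}$, because we can then restrict it to a subspace. Identify $x\in\R^{kn}$ with a tuple $x(\tau)=(x^1(\tau),\dots,x^k(\tau))$ of real polynomials of degree less than $n$. Define
\[
L_j(x)=w_j(\tau)^\top x(\tau),\qquad
Q_{\Gamma,i,v}(x)=\int_{I_{\Gamma,i}}c_v(w(\tau))\,x^i(\tau)^2\,d\tau,
\]
where $v\in V$ and $c_v$ are those supplied by Lemma~\ref{lem:convex} for $(\Gamma,i)$.

The polynomial $L_j(x)$ has at most $n+R$ coefficients, each linear in $x$. Let $Q$ be the list of all the quadratic forms $Q_{\Gamma,i,v}$, of which there are at most $RN$. After padding with zeros,
\[
l_j(x)=\big(L_j(x),Q(x)\big),\qquad j\in[m],
\]
is a polynomial map of degree at most two into $\R^M$.

\paragraph{Universality.} Suppose that a pattern $\Gamma$ and points $x_1,\dots,x_N$ satisfy \eqref{eq:collision}. Take $V$ and $o$ from Lemma~\ref{lem:convex}. The map $Q$ is part of every identifier, so it takes the same value at the two ends of each edge. Since $V$ is connected,
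\begin{equation}\label{eq:Qconst}
Q(x_v)=Q(x_o)\qquad(v\in V).
\end{equation}

Fix $i\in[k]$, and abbreviate $c_v(w(\tau))$ to $c_v(\tau)$. For $\tau\in I_{\Gamma,i}$, the identities $L_j(x_{u_j})=L_j(x_{v_j})$ allow us to apply the lemma with $\xi_v=x_v(\tau)$. We obtain $\sum_v c_v(\tau)x_v^i(\tau)=0$. Together with $\sum_v c_v(\tau)=0$, this gives
\[
\sum_{v\in V\setminus\{o\}}c_v(\tau)\big(x_v^i(\tau)-x_o^i(\tau)\big)^2=\sum_{v\in V}c_v(\tau)\,x_v^i(\tau)^2 .
\]
By \eqref{eq:Qconst}, the integral of the right side over $I_{\Gamma,i}$ is
\[
\sum_{v\in V}Q_{\Gamma,i,v}(x_v)=\sum_{v\in V}Q_{\Gamma,i,v}(x_o)=\int_{I_{\Gamma,i}}\Big(\sum_{v\in V}c_v(\tau)\Big)x_o^i(\tau)^2\,d\tau=0 .
\]
The weights on the left side are continuous and positive. Hence $x_v^i=x_o^i$ on $I_{\Gamma,i}$, and therefore as polynomials, for every $v\in V$.

The set $V$ does not depend on $i$, so all the points $x_v$ with $v\in V$ are equal. But $V$ contains both ends of some edge, which contradicts \eqref{eq:collision}. \qed

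\subsection{Proof of Lemma~\ref{lem:convex}}

It suffices to treat $i=k$. The other cases follow, with the same $V$ and $o$, by permuting the coordinates of $\R^k$. Write $w_j=(p_j,q_j)\in\R^a\times\R$ and $\partial_j=e_{u_j}-e_{v_j}\in\R^N$.

For $p=(p_1,\dots,p_m)$, consider the linear map
\[
T_p:\R^m\to\R^{N\times a},\qquad T_p(s)=\sum_{j\in[m]}s_j\,\partial_j\,p_j^\top .
\]
Every column of $T_p(s)$ sums to zero, so the rank of $T_p$ is at most $a(N-1)<m$. On the open set where this rank is largest, the kernel varies continuously with $p$. On a smaller nonempty open set we can thus choose a continuous, nowhere zero vector $s(p)\in\ker T_p$. Near a point where the support of $s(p)$ is largest, this support is a constant nonempty set. We restrict $p$ to such a neighborhood.

The edges in the support form a multigraph. Let $(V,J)$ be one of its connected components that contains an edge. Then
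\begin{equation}\label{eq:stress}
\sum_{j\in J}s_j(p)\,\partial_j\,p_j^\top=0 .
\end{equation}
Indeed, the rows of this matrix indexed by $V$ agree with those of $T_p(s(p))=0$, and its other rows vanish term by term.

Define the continuous function
\[
c(w)=\sum_{j\in J}s_j(p)\,q_j\,\partial_j\in\R^N .
\]
It is supported on $V$, and its entries sum to zero. Suppose that the vectors $\xi_v=(y_v,z_v)\in\R^a\times\R$ satisfy
\[
p_j^\top(y_{u_j}-y_{v_j})+q_j(z_{u_j}-z_{v_j})=0\qquad(j\in[m]).
\]
Multiply the $j$-th equation by $s_j(p)$ and sum over $j\in J$. The terms in $y$ cancel by \eqref{eq:stress}, leaving $\sum_v c_v(w)z_v=0$. This is property 2.

Finally, fix $p$ and any $o\in V$. Since $(V,J)$ is connected, the vectors $\partial_j$ with $j\in J$ span all vectors that are supported on $V$ and have sum zero. All $s_j(p)$ with $j\in J$ are nonzero. We can therefore choose $q_1,\dots,q_m$ so that $c_v=1$ for every $v\in V\setminus\{o\}$. By continuity, these entries stay positive on a neighborhood of $(p,q)$. We take this neighborhood as $\Omega_{\Gamma,k}$, which gives property 1. \qed

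\section{Proof of Proposition~\ref{prop:three}}

If $M$ divides $D$, the claim is part of Theorem~\ref{thm:dif}. Otherwise, let $k=\lceil D/M\rceil\ge2$ and $m=2k-1$. Corollary~\ref{cor:lower} gives $\mdif(3,D,M)\ge m$. Since $D\le kM-1$, it remains to construct a universal family of size $m$ on $\R^{kM-1}$.

\begin{lemma}\label{lem:generic}
There are vectors $w_1,\dots,w_m\in\R^k$, any $k$ of which are linearly independent, with the following property. For every partition $[m]=J_1\sqcup J_2\sqcup J_3$ with all $|J_i|\le k-1$, the solutions $(f_1,f_2,f_3)\in(\R^k)^3$ of
\begin{equation}\label{eq:triangle}
f_1+f_2+f_3=0,\qquad w_j^\top f_i=0\quad(i\in[3],\ j\in J_i)
\end{equation}
form a line, spanned by a triple with $e_k^\top f_i\ne0$ for all $i$.
\end{lemma}

\begin{proof}
System \eqref{eq:triangle} has $3k-1$ equations in $3k$ unknowns. The stated property says that adding any one of the three equations $e_k^\top f_i=0$ gives a nonsingular square system. All our requirements thus ask that finitely many determinants, each a polynomial in $w$, be nonzero. It suffices to show that none of them vanishes identically. This is clear for linear independence.

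Fix a partition. The numbers $d_i=k-|J_i|$ are positive and sum to $k+1$. Put $f_1=e_k+e_1$, $f_2=e_k-e_1$ and $f_3=-2e_k$. Let $K_i$ be spanned by $f_i$ and $d_i-1$ of the vectors $e_2,\dots,e_{k-1}$, where each of these $k-2$ vectors is used once. Choose $(w_j)_{j\in J_i}$ to be a basis of $K_i^\perp$. The solutions of \eqref{eq:triangle} are then exactly the multiples of $(f_1,f_2,f_3)$, so the three determinants for this partition are nonzero.
\end{proof}

Identify $\R^{kM-1}$ with the set of matrices $x\in\R^{M\times k}$ whose last column lies on the paraboloid $\{(z,\|z\|^2):z\in\R^{M-1}\}$. Put $l_j(x)=xw_j$, which is a map of degree at most two on $\R^{kM-1}$.

Two distinct matrices agree under at most $k-1$ of these identifiers. If at most three points defeat the family, they are therefore three distinct matrices $x_1,x_2,x_3$. Write $x_4=x_1$. Assigning each identifier to a pair on which it collides gives a partition of $[m]$ with $|J_i|\le k-1$ and $(x_i-x_{i+1})w_j=0$ for $j\in J_i$.

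For each row index, the corresponding rows of the three differences $x_i-x_{i+1}$ solve \eqref{eq:triangle}. By Lemma~\ref{lem:generic}, there is a nonzero $\eta\in\R^M$ such that
\[
x_i-x_{i+1}=\eta f_i^\top\quad\text{and}\quad e_k^\top f_i\ne0\qquad(i\in[3]).
\]
The last columns of $x_1,x_2,x_3$ are thus three distinct collinear points. A line meets the paraboloid in at most two points, so this is impossible. \qed

\end{document}
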